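# ONE PERMUTATION MAKES STRUCTURALLY RANDOM MATRICES ORDER-OPTIMAL FOR AFFINE RANK MINIMIZATION AT EVERY RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structurally random matrix flips the signs of a signal, applies one orthonormal transform with flat entries, and keeps a random set of coefficients. Do, Chen, Nguyen, Gan and Tran proposed it for recovering $m\times n$ matrices of rank $r$ from $\mathcal O(r(m+n)\log^3 mn)$ measurements. This paper shows that every logarithm disappears if the entries are first put in a random order. For any flat transform and any rank, $\mathcal O(r(m+n))$ measurements then recover all rank-$r$ matrices by nuclear norm minimization, with high probability. This includes ranks proportional to the dimension, where the Walsh–Hadamard ensemble in its usual order fails at every fixed sampling fraction below one. The restricted isometry constant is $\mathcal O(\sqrt{r(m+n)/M})$ for $M$ measurements, which is the Gaussian rate. The proof rests on a comparison inequality between the set of low-rank matrices and a single coordinate subspace.

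***Index Terms***— Rank minimization, nuclear norm, structurally random transforms, restricted isometry, random permutations

## 1. INTRODUCTION

Suppose that $X_r\in\mathbb R^{m\times n}$ has rank at most $r$ and is observed through a linear map, $b=\mathcal A(X_r)$. The standard convex method for finding it is

$$X_{\rm nuc}=\operatorname{argmin}\|X\|_*\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{1}$$

Let $\delta_r(\mathcal A)$ be the smallest $\delta$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all $X$ of rank at most $r$. If $\delta_{5r}<1/10$, then (1) recovers every such matrix [1, Theorem 3.3]. Gaussian maps meet this condition with $\mathcal O(r(m+n))$ rows [2], but they are expensive to store and apply.

Do et al. [3] proposed to use a structurally random matrix (SRM) instead. With $d=mn$, it acts on $\operatorname{vec}(X)$ as $\sqrt{d/M}\,DFR$, where

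- $R$ is a diagonal matrix of independent random signs;
- $F$ is a $d\times d$ orthogonal or unitary matrix that is *flat*, meaning $|F_{ij}|\le c_F/\sqrt d$ for a constant $c_F$;
- $D$ keeps each coordinate independently with probability $M/d$, so there are $M$ rows on average.

They state that $M=\mathcal O(r(m+n)\log^3mn)$ suffices. Polylogarithmic bounds also follow from [4] and [5]. For the Walsh–Hadamard transform a logarithmic loss is unavoidable, by the coupon-collector example in [6].

Known log-free results for fast transforms cover smaller sets. The embeddings of $N$ points in [7] and [8] have optimal dimension. The first runs in time $\mathcal O(d\log d)$ when $\log N$ is below $\sqrt d$ by logarithmic factors. The second uses a signed permutation between two transforms and requires $\log N=\mathcal O(d^{1/3})$. A net of the rank-$r$ matrices has $\log N$ of order $r(m+n)\ge\sqrt d$, and of order $d$ at proportional rank. Yang [9] removed the logarithm for one fixed subspace using two Walsh transforms. Chen et al. [10] removed it for sparse recovery on one random support.

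In this paper we replace $F$ by $F\Pi$, where $\Pi$ is a uniformly random permutation matrix. This is again a flat transform, and it is fast whenever $F$ is. We prove that the resulting SRM needs only $\mathcal O(r(m+n))$ rows, with no restriction on the rank or on the shape of the matrix. The bound of [3] can therefore be lowered, inside its own ensemble, to a constant multiple of the number of degrees of freedom.

## 2. ALGORITHM DESCRIPTION

We identify $X$ with $x=\operatorname{vec}(X)\in\mathbb R^d$. With $D,\Pi,R$ independent, the measurement matrix is

$$A=\sqrt{d/M}\;DFS,\qquad S=\Pi R.\tag{2}$$

Here $\Pi$ moves coordinate $e$ to position $\pi(e)$. Measurements are taken as follows.

**Step 1** Flip the signs of the entries of $X$ at random and list them in a random order.

**Step 2** Apply $F$.

**Step 3** Subsample and rescale.

The permutation adds $d$ data moves. Since $S$ is orthogonal, $AA^*=(d/M)I$ still holds. For real $F$, the projected subgradient method of [3] thus applies unchanged. With the DCT or the Walsh–Hadamard transform, each projection costs $\mathcal O(d\log d)$ operations.

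## 3. THEORETICAL ANALYSIS

Our main result is the following.

**Theorem 3.1.** *Let $1\le r\le m\le n$, let $F$ be flat, and let $M$ be an integer with $4rn\le M\le mn$. With probability at least $1-1/(mn)$, the map (2) satisfies*

$$\delta_r(\mathcal A)\le C\sqrt{rn/M}.$$

*Consequently, if $M\ge C'r(m+n)$, then with the same probability (1) recovers every matrix of rank at most $r$. The constants $C,C'$ depend only on $c_F$.*

In particular, a fraction $\gamma$ of the coefficients determines all matrices of rank up to $c\gamma m$, as it would for a Gaussian map.

Throughout, put
$$k=rn,\qquad \ell=\log d,\qquad \theta=d/M,\qquad \tau=\sqrt{k/M}.$$
Note that $k\ge\sqrt d$. The constant $C$ may change from line to line. We assume that $M<d$ and that $d$ is large, since otherwise the theorem is trivial. Operations on vectors are coordinatewise, and $\|z\|_{(t)}$ is the Euclidean norm of the $t$ entries of $z$ of largest modulus.

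Let $T$ be the set of matrices with rank at most $r$ and $\|X\|_F\le1$. Its unit sphere has a $1/4$-net $\mathcal N$ with $|\mathcal N|\le36^{(m+n+1)r}\le e^{11k}$ [2, Lemma 3.1]. A matrix of rank $2r$ splits into two orthogonal pieces of rank $r$. Hence the supremum of any seminorm over $T$ is at most twice its maximum over $\mathcal N$.

The first proposition compares $T$ with the unit ball of $k$ coordinates. It is the main step.

**Proposition 3.1.** *Let $\mathcal Z\subset\mathbb R^d$ have at most $e^{11k}$ points, and let $t$ be an integer with $k/\ell^7\le t\le k$. For a uniformly random $k$-subset $I$ of $[d]$, put*
$$\rho^2=E\max_{z\in\mathcal Z}\sum_{i\in I}z_i^2,\qquad \nu=\max_{z\in\mathcal Z}\|z\|_{(t)}.$$
*Then*
$$\Big\|\sup_{x\in T}\max_{z\in\mathcal Z}|\langle Sx,z\rangle|\Big\|_{L_t}\le C(\rho+\nu).$$

The second handles the coordinate subspace. Write $Z=\theta D^TD-I=\operatorname{diag}(\zeta_i)$.

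**Proposition 3.2.** *Let $U\in\mathbb C^{d\times k_0}$ have orthonormal columns, where $\sqrt d\le k_0\le M/2$. Suppose that every entry of $UU^*-(k_0/d)I$ has modulus at most $\ell^2\sqrt{k_0}/d$. Then, for $q=\lceil\ell\rceil$ and large $d$,*
$$E\|U^*ZU\|^{2q}\le\big(C\sqrt{k_0/M}\big)^{2q}.$$

*Proof of Theorem 3.1.* Let $Q=\operatorname{Re}(F^*ZF)$, so that $\|Ax\|_2^2-\|x\|_2^2=\langle Sx,QSx\rangle$. Put $s=\lceil k/\ell^6\rceil$ and $t=\lceil k/\ell^7\rceil$.

*Choice of $D$.* We use the following consequence of [5, Section 3]. If $0<\eta<1$ and $M\ge C\eta^{-2}s\ell^5$, then with probability at least $1-d^{-2}$ all principal submatrices of $F^*ZF$ of order $2s$ have norm at most $\eta$. Taking $\eta=\tau$ gives
$$\|Q_{J,J'}\|\le\tau\qquad\text{whenever }|J|,|J'|\le s.\tag{3}$$

Let $I,I'$ be independent uniform $k$-sets. Enlarge $I\cup I'$ at random to a uniform $2k$-set, and let $U$ consist of these columns of $F$. By Hoeffding's inequality for sampling without replacement, $U$ fails the hypothesis of Proposition 3.2 with probability at most $4d^2e^{-c\ell^4}$. Also $\|Q_{I,I'}\|\le\|U^*ZU\|\le d$ always. Hence $E\|Q_{I,I'}\|^{2q}\le(C\tau)^{2q}$. With probability at least $1-d^{-2}$ over $D$, we therefore have
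$$E_{I,I'}\|Q_{I,I'}\|^2\le C\tau^2.\tag{4}$$
Fix $D$ satisfying (3) and (4).

*Decoupling.* Let $S'$ be an independent copy of $S$. We claim that
$$\|\delta_r\|_{L_t}\le\tau+8\Big\|\sup_{x,x'\in T}|\langle Sx,QS'x'\rangle|\Big\|_{L_t}.\tag{5}$$
Related inequalities appear in [11]. The diagonal of $Q$ contributes at most $\tau$.

For the rest, choose $J\subset[d]$ by fair coin flips and put $J'=\{f\notin J:\pi'(f)\notin\pi(J)\}$. Let $\sigma$ be uniform among the permutations that agree with $\pi$ on $J$ and with $\pi'$ on $J'$. Composing $\pi,\pi',\sigma$ on the left with a fixed permutation preserves their law and the sets $J,J'$. So $\sigma$ is uniform and independent of $(J,J')$. For $e\ne f$ we have $P(e\in J,\,f\in J')=1/8$.

The off-diagonal part of $(R_{ee}R_{ff}Q_{\sigma(e)\sigma(f)})_{e,f}$ is thus $8$ times the average of its $J\times J'$ block, padded with zeros. This block has the same law as the $J\times J'$ block of $S^TQS'$. The latter is the average of $S^TQS'$ over the signs of $S$ outside $J$ and those of $S'$ outside $J'$. Jensen's inequality gives (5).

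*Comparison.* We now apply Proposition 3.1 three times.

First, let $u$ be a $t$-sparse unit vector. By (3), $\|Qu\|_2\le\sqrt{2\theta}+1$ and $\|Qu\|_{(s)}\le\tau$. Apply the proposition to $\mathcal Z=\{Qu\}$, with $s$ in place of $t$. Here $\rho\le3\tau$. A union bound over a $1/2$-net of at most $(5d)^t\le e^{Cs}$ vectors $u$ gives
$$\|V(S)\|_{L_s}\le C\tau,\qquad V(S):=\sup_{x\in T}\|QSx\|_{(t)}.\tag{6}$$

Second, let $I$ be the image under $\pi$ of the $k$ positions in the first $r$ rows of the matrix. Then $ST$ contains every unit vector supported on $I$. Take for $\mathcal Z$ the image under $Q$ of a $1/2$-net of these vectors. Then $f(I,S')=\sup_{x'\in T}\|(QS'x')_I\|_2$ satisfies
$$\|f(I,S')\|_{L_t(S')}\le C\big(E_{I'}\|Q_{I',I}\|^2\big)^{1/2}+CV(S).\tag{7}$$

Third, take $\mathcal Z=QS'\mathcal N$. The $L_t(S)$ norm of the supremum in (5) is then at most $C\|f(I,S')\|_{L_2(I)}+CV(S')$. Take the $L_t(S')$ norm and use Minkowski's inequality, (7), (6) and (4). This gives $\|\delta_r\|_{L_t}\le C\tau$.

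By Markov's inequality, $\delta_r\le C\tau$ except with total probability $2d^{-2}+e^{-t}\le1/d$. The recovery statement follows by applying this bound at rank $5r$. Note that $C'r(m+n)\le M\le mn$ forces $5r\le m$. □

### 3.1. Convexity of the low-rank set

Call a compact convex subset $\mathcal K$ of the unit ball of $\mathbb R^d$ *regular* if there are weights $\kappa_e\in[0,1]$ with $\sum_e\kappa_e\le4k$, and a lower semicontinuous function $\Phi:\mathcal K\to[0,25]$, such that
$$(x_e-y_e)^2\le\kappa_e\Big[\Phi(x)+\Phi(y)-2\Phi\big(\tfrac{x+y}2\big)\Big]\quad\text{for all }x,y\in\mathcal K,\ e\in[d].\tag{8}$$

The log-determinant used in the next proof comes from Christiano's work on online learning [12].

**Lemma 3.1.** *Let $k/\ell^7\le t\le k$. There is a family of at most $e^{3t}$ regular sets such that every $x\in T$ equals $2v+y$, where $v$ lies in one of the sets, $\|y\|_2\le2$ and $\|y\|_\infty\le\sqrt t/k$.*

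*Proof.* The singular value decomposition gives $X_{ij}=\langle p_i,q_j\rangle$, with $p_i,q_j\in\mathbb R^r$ and $\sum\|p_i\|^2=\sum\|q_j\|^2\le\sqrt r$.

*Case $r\ge\ell^7$.* Round $\|p_i\|^2$ up to a positive multiple $\alpha_i$ of $\sqrt r/m$. Round $\|q_j\|^2$ up to a positive multiple $\beta_j$ of $\sqrt r/n$. Both sequences have sum at most $2\sqrt r$. There are at most $4^{m+n}\le e^{3t}$ pairs $(\alpha,\beta)$.

For one pair, let $\mathcal K$ consist of the matrices $X$ with $\|X\|_F\le1$ that can be written as
$$X_{ij}=\sqrt{\alpha_i\beta_j}\,W_{i,m+j},$$
where $W\succeq0$ has order $m+n$ and diagonal entries at most $1$. These sets cover $T$ and contain $0$, so we may take $y=0$. Let $\Phi_0(X)$ be the minimum of $-\log\det(I+W)$ over such $W$. By Hadamard's inequality, $-2n\log2\le\Phi_0\le0$.

Let $W,W'$ be minimizers for $X,X'$. Put $P=I+(W+W')/2$ and $H=P^{-1/2}\frac{W-W'}2P^{-1/2}$. Since $P$ has diagonal entries at most $2$,
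$$\Phi_0(X)+\Phi_0(X')-2\Phi_0\big(\tfrac{X+X'}2\big)\ge-\log\det(I-H^2)\ge\|H\|_F^2\ge\frac{(X_{ij}-X'_{ij})^2}{16\alpha_i\beta_j}.$$
So (8) holds with $\kappa_{ij}=\min(1,n\alpha_i\beta_j)$ and $\Phi=16\Phi_0/n+32\log2+2\|X\|_F^2$.

*Case $r<\ell^7$.* Call $p_i$ or $q_j$ heavy if its squared norm exceeds $\sqrt r\,n^{-0.9}$. There are at most $2n^{0.9}$ heavy vectors. Round their entries to multiples of $d^{-2}$, obtaining $\tilde p_i,\tilde q_j$. Set $X'_{ij}=\langle\tilde p_i,q_j\rangle$ if $p_i$ is heavy, $X'_{ij}=\langle p_i,\tilde q_j\rangle$ if only $q_j$ is heavy, and $X'_{ij}=0$ otherwise.

Both $X'$ and $X-X'$ have Frobenius norm at most $2$. The entries of $X-X'$ are at most $n^{-0.8}\le\sqrt t/k$ in modulus. The heavy indices and rounded vectors have at most $\exp(Cn^{0.9}r\ell)\le e^t$ possible values. Given them, $X'$ lies in a fixed subspace of dimension at most $2k$. The unit ball of this subspace is regular: take $\Phi=2\|x\|_2^2$, and let $\kappa$ be the diagonal of the orthogonal projection onto it. □

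### 3.2. Proof of Proposition 3.1

We may assume $\nu>0$. For $w\ge0$, put $\Theta(w)=\max_{z\in\mathcal Z}\sum_iw_iz_i^2$. A vector in $[0,1]^d$ with sum at most $k$ is an average of indicators of sets of size at most $k$. Hence every random $w\in[0,1]^d$ with exchangeable coordinates satisfies
$$E\,\Theta(w)\le\rho^2\Big(1+k^{-1}E\sum_iw_i\Big).\tag{9}$$

Define the seminorm $N(y)=\max_{z\in\mathcal Z}\|\langle Ry,z\rangle\|_{L_k(R)}$. It is increasing in $|y|$ and satisfies
$$N(y)\le\Theta(w)^{1/2}\Big(\sum_iy_i^2/w_i\Big)^{1/2},\tag{10}$$
$$N(y)\le\Theta(ky^2)^{1/2},\qquad N(y)\le(1+\|y\|_2)\,\Theta\big(\min(1,ky^2)\big)^{1/2},\tag{11}$$
$$N(y)\le\nu\big(\|y\|_2+\|y\|_1/\sqrt t\big).\tag{12}$$
Here (10) is Cauchy–Schwarz, with $0/0=0$. The first half of (11) is Khintchine's inequality, and the second follows by splitting $y$ at height $k^{-1/2}$. For (12), separate the $t$ largest entries of $z$.

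The matrix $S$ has the law of $R\Pi$. A union bound over $\mathcal N\times\mathcal Z$ in $L_k(R)$ reduces the proposition to
$$\Big\|\max_{x\in\mathcal N}N(\Pi x)\Big\|_{L_t}\le C(\rho+\nu).\tag{13}$$
Decompose each $x\in\mathcal N$ by Lemma 3.1.

**The flat remainder.** For a remainder $y$ and $z\in\mathcal Z$, consider $k\sum_ey_e^2z_{\pi(e)}^2$. The $t$ largest entries of $z$ contribute at most $\nu^2$. The other terms lie in $[0,\nu^2/k]$, and their sum $\Sigma$ has mean at most $4\rho^2$. The entries of a randomly permuted vector are negatively associated [13], so
$$E\exp(k\Sigma/\nu^2)\le\exp(8k\rho^2/\nu^2).$$
A union bound over $e^{22k}$ pairs, together with (11), proves (13) for the remainders.

**Splitting a regular set.** Let $\mathcal K$ be regular. Increase its weights to powers of two in $[k/d,1]$, so that their sum is at most $10k$. The *class* of a value $\kappa$ is $\{e:\kappa_e=\kappa\}$, and its size is $d_\kappa$.

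A *label* is a pair $\lambda=(j,\kappa)$ with $d_\kappa>0$ and $j_0\le j\le\lceil\log_2d\rceil$. Here $j_0\ge4$ is a constant fixed below. There are at most $C\ell^2$ labels. Put
$$h_\lambda=2^j\sqrt{\kappa/k},\qquad \mathcal C_\lambda(y)=\{e:\kappa_e=\kappa,\ |y_e|\ge h_\lambda/2\}.$$

The convex function $a_\lambda(y)=\sum_{\kappa_e=\kappa}(4|y_e|/h_\lambda-1)_+$ bounds $|\mathcal C_\lambda(y)|$. Summing a geometric series gives $\sum_\lambda h_\lambda^2a_\lambda(y)\le32$. Round $a_\lambda(y)$ up to the form $a_\lambda=2^i8^{-j}d_\kappa$ with $i\ge0$. This covers $\mathcal K$ by at most $(C\ell)^{C\ell^2}\le e^t$ convex pieces $\{y\in\mathcal K:a_\lambda(y)\le a_\lambda\ \forall\lambda\}$.

From now on $\mathcal K$ denotes one piece. It satisfies (8) and
$$|\mathcal C_\lambda(y)|\le a_\lambda\ \ (y\in\mathcal K),\qquad d_\kappa\le8^ja_\lambda,\qquad\sum_\lambda h_\lambda^2a_\lambda\le C.\tag{14}$$
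Since $h_\lambda^2\ge4^{j_0}/d$, we can fix $j_0$ so that $\sum_\lambda a_\lambda\le d/2$.

**Reduction to an expectation.** Let $\phi(\pi)=\max_{x\in\mathcal K}N(\Pi x)$. We use Talagrand's inequality for permutations [14, Theorem 5.1]. It states that if $P(\mathcal E)\ge1/2$, then for each $\pi$ there is a random $\pi'\in\mathcal E$ such that $\Delta(\pi)^2=\sum_eP'(\pi'(e)\ne\pi(e))^2$ satisfies $Ee^{\Delta^2/16}\le2$.

Take $\mathcal E=\{\phi\le2E\phi\}$. For $x\in\mathcal K$, the vector $(\Pi-E'\Pi')x$ has Euclidean norm at most $2$ and $\ell_1$ norm at most $2\Delta$. So (12) gives $\|\phi\|_{L_t}\le2E\phi+C\nu$. There are at most $e^{4t}$ pieces in all. It therefore remains to prove
$$E\phi\le C(\rho+\nu).\tag{15}$$

**Compression.** The next lemma describes a point of $\mathcal K$ at all scales, with one budget shared among the scales. Its proof is the mistake-bound argument of online learning. It plays the role that the ellipsoid theorem plays in Talagrand's treatment of $\Lambda(p)$ sets [15].

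For $w\in\mathbb R^d$, let $y(w)$ maximize $\langle w,y\rangle-\Phi(y)$ over $\mathcal K$, and let $\Psi(w)$ be the maximum. For integer vectors $g^j\in\mathbb Z^d$, put
$$y^j=y(w^j),\qquad w^j_e=\sum_{i\ge j}\frac{2^{i-1}g^i_e}{\sqrt{k\kappa_e}}.\tag{16}$$

**Lemma 3.2.** *For any $x\in\mathcal K$ and any sets $E_j\subset[d]$, there are integer vectors $g^j$ supported on $E_j$ such that*
$$\sum_j4^j\|g^j\|_1\le Ck,\qquad |x_e-y^j_e|\le2^{j-1}\sqrt{\kappa_e/k}\quad(e\in E_j).$$

*Proof.* Applying (8) to $y$ and $y(w)$ gives
$$\langle w,y\rangle-\Phi(y)\le\Psi(w)-(y_e-y_e(w))^2/\kappa_e.$$
So adding $a$ to $w_e$ increases $\Psi$ by at most $ay_e(w)+a^2\kappa_e/4$. The gap $\Psi(w)-\langle w,x\rangle+\Phi(x)$ is nonnegative, and it is at most $25$ at $w=0$.

Start at $w=0$ and go through $j$ in decreasing order. While some $e\in E_j$ has $|x_e-y_e(w)|>2^{j-1}\sqrt{\kappa_e/k}$, add $\operatorname{sign}(x_e-y_e(w))$ to $g^j_e$ and update $w$ by (16). Each such step lowers the gap by at least $\frac34\,4^{j-1}/k$. □

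**Covering.** Let $x=x(\pi)$ attain $\phi(\pi)$. We define sets $A_\lambda$ for two kinds of labels.

- *First kind: $\kappa\ge8^{-j}$.* Apply Lemma 3.2 with $E_j=\{e:\kappa_e\ge8^{-j}\}$. Put $A_\lambda=\mathcal C_\lambda(y^j)\setminus\bigcup_{i>j}\mathcal C_{(i,\kappa)}(y^i)$.
- *Second kind: $\kappa<8^{-j}$.* Put $A_\lambda=\{e:\kappa_e=\kappa,\ h_\lambda<|x_e|\le2h_\lambda\}$.

Let $B_\lambda=\pi(A_\lambda)$. Within each kind these sets are disjoint, and $|B_\lambda|\le a_\lambda$.

Suppose that $\lambda=(j,\kappa_e)$ is of the first kind and $h_\lambda<|x_e|\le2h_\lambda$. Then $e\in\mathcal C_\lambda(y^j)$, so $e\in A_{(i,\kappa_e)}$ for some $i\ge j$. Writing $w^0$ for the permuted weight vector $\Pi(\kappa_e)_e$, we obtain
$$|\Pi x|\le2^{j_0}\sqrt{w^0/k}+2\sum_\lambda h_\lambda1_{B_\lambda}.\tag{17}$$

**Lemma 3.3.** *Fix one kind of label and numbers $K_j\ge16$. There are random sets $Y_\lambda$, and numbers $I_j\ge0$ with $\sum_j4^jI_j/j\le Ck$, such that*
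$$E\,\Theta\Big(\max_\lambda\min(1,4^j\kappa/K_j)\,1_{Y_\lambda}\Big)\le C\rho^2,\tag{18}$$
$$EL_j\le\frac{I_j+C\ell^3}{\log K_j},\qquad\text{where }L_j=\sum_\kappa|B_{(j,\kappa)}\setminus Y_{(j,\kappa)}|.\tag{19}$$

*Proof.* For both kinds we take $I_j=C\sum_{i\ge j}\big(i\,E\|g^i\|_1+k8^{-i}\big)$, with vectors $g^i$ from Lemma 3.2. The bound on $\sum_j4^jI_j/j$ holds because $\sum_{j\le i}4^j/j\le C4^i/i$.

*First kind.* We use a sequential coupling in the manner of Marton [16]. Here $|E_j|\le10k8^j$. Compare the law of $g^j$ with the law on $\mathbb Z^{E_j}$ proportional to $64^{-j\|g\|_1}$. This bounds the Shannon entropy of $g^j$ by $C(jE\|g^j\|_1+k8^{-j})$.

Order the labels by decreasing $j$, and let $\mathbf n=(|A_\lambda|)_\lambda$. Given $\mathbf n$, reveal the bits $1[u\in B_\lambda]$, $u\in[d]$, one at a time and label by label. Let $b_{\lambda,u}$ be the conditional probability that the next bit equals $1$.

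As a reference law, give each position independently the label $\lambda$ with probability $|A_\lambda|/d$, and no label with the remaining probability. Under this law, a position not yet used receives $\lambda$ with conditional probability $p_\lambda\le2a_\lambda/d$.

Consider the labels with first index at least $j$. Their sets $A_\lambda$ are determined by $(g^i)_{i\ge j}$. If $\pi$ were independent of these sets and of $\mathbf n$, their images would be uniform among disjoint sets of the given sizes. By data processing, the average divergence of the images from this uniform law is at most the entropy of $((g^i)_{i\ge j},\mathbf n)$.

The uniform law is the reference law conditioned on its most likely vector of sizes, and there are at most $e^{C\ell^3}$ such vectors. The chain rule therefore gives
$$E\sum\operatorname{kl}(b_{\lambda,u}\|p_\lambda)\le I_j/2+C\ell^3.\tag{20}$$
Here $\operatorname{kl}$ is the divergence between Bernoulli laws, and the sum runs over these labels and over unused positions.

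Put $q_\lambda=\min(1,K_jp_\lambda)$. As each bit is revealed, use fresh randomness to couple it monotonically with a bit $1[u\in Y_\lambda]$ of conditional mean $q_\lambda$. Given $\mathbf n$, the new bits are independent. The vector in (18) is thus exchangeable, with expected sum at most $\sum_\lambda2\cdot4^j\kappa\,a_\lambda\le Ck$. Now (9) gives (18).

The conditional probability that $u\in B_\lambda\setminus Y_\lambda$ is $(b_{\lambda,u}-q_\lambda)_+$. When this is positive, $b_{\lambda,u}>K_jp_\lambda$, and so
$$\operatorname{kl}(b_{\lambda,u}\|p_\lambda)\ge b_{\lambda,u}(\log K_j-1)\ge\tfrac12b_{\lambda,u}\log K_j.$$
Hence (20) gives (19).

*Second kind.* We use the theorem of Park and Pham on selector processes [17]. Let $Y$ contain each position independently with probability $q\in(0,1)$. The theorem gives a family $\mathcal G$ with $\sum_{G\in\mathcal G}q^{|G|}\le1/2$ such that every set $B$ with $\Theta(1_B)\ge C\,E\Theta(1_Y)$ contains a member of $\mathcal G$.

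Let $\mathcal G_q$ consist of all disjoint unions of members of $\mathcal G$, including the empty union. For $q\ge1$, put $\mathcal G_q=\{\emptyset\}$. Then $\sum_{G\in\mathcal G_q}q^{|G|}\le2$. By repeated removal and (9), every set $B$ contains some $G\in\mathcal G_q$ with
$$\Theta(1_{B\setminus G})\le C\rho^2(1+qd/k).$$

Apply this to $B_\lambda$ with $q_\lambda=K_ja_\lambda/d$. Call the removed set $G_\lambda$, and put $Y_\lambda=B_\lambda\setminus G_\lambda$. The left side of (18) is at most
$$C\rho^2\sum_\lambda\big(4^j\kappa+h_\lambda^2a_\lambda\big)\le C\rho^2,$$
since $\kappa$ runs over powers of two below $8^{-j}$.

To bound the removed sets, apply Lemma 3.2 with $E_j=\pi^{-1}\big(\bigcup_\kappa G_{(j,\kappa)}\big)$. A *record from level $j$* consists of two things:

- disjoint sets $G_\lambda\in\mathcal G_{q_\lambda}$ with $|G_\lambda|\le a_\lambda$, for the labels $\lambda=(i,\kappa)$ with $i\ge j$;
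- integer vectors $\gamma^i$ supported on $\bigcup_\kappa G_{(i,\kappa)}$, for $i\ge j$.

The record *occurs* if $\pi^{-1}(G_\lambda)\subset\mathcal C_\lambda(y^i)$ for all these labels, where $y^i$ is computed by (16) from $g^i=\Pi^{-1}\gamma^i$. By Lemma 3.2, the record made of the actual removed sets and the vectors $\Pi g^i$ occurs.

For a fixed record, first reveal $\pi^{-1}$ on the supports of the $\gamma^i$. Each of these points must land in its prescribed class. This has conditional probability at most $2d_\kappa/d\le2\cdot8^ia_\lambda/d$. All the $y^i$ are then determined. By (14), each remaining point of $G_\lambda$ lands in $\mathcal C_\lambda(y^i)$ with conditional probability at most $2a_\lambda/d$. So the record occurs with probability at most
$$\prod_\lambda(2q_\lambda/K_i)^{|G_\lambda|}\prod_i8^{i\|\gamma^i\|_1}.$$

Let $\Xi_j$ be the sum of $\prod_\lambda(K_i/4)^{|G_\lambda|}\prod_i32^{-i\|\gamma^i\|_1}$ over the records from level $j$ that occur. Since $\sum_{\gamma\in\mathbb Z}4^{-i|\gamma|}\le2$,
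$$E\,\Xi_j\le\prod_\lambda\sum_{G\in\mathcal G_{q_\lambda}}q_\lambda^{|G|}\le2^{C\ell^2}.$$
The term of the actual record shows that
$$L_j\log(K_j/4)\le(\log32)\sum_{i\ge j}i\|g^i\|_1+\log\Xi_j.$$
Taking expectations and using Jensen's inequality proves (19). □

**Proof of (15).** By (9), $E\Theta(w^0)\le C\rho^2$. With (11), this handles the first term of (17). Now fix one kind and let $v=\sum_\lambda h_\lambda1_{B_\lambda}$. By (14), $\|v\|_2\le C$.

Apply Lemma 3.3 twice. The choice $K_j=16$ gives $Y_\lambda,L_j$, and the choice $K_j=2^j$ gives $Y'_\lambda,L'_j$. Let $w$ and $w'$ be the respective vectors inside $\Theta$ in (18). Call $j$ *low* if $4^j\le k/\ell^3$. Split $v$ into four parts according to where a point of $B_\lambda$ lies.

1. *Points in $Y_\lambda$.* Here $\min(1,kv^2)\le16w$. By (11) and (18), this part has expected seminorm at most $C\rho$.

2. *Points outside $Y_\lambda$, with $j$ not low.* Here $I_j\le C\ell^4$, so the expected number of such points is at most $C\ell^5\le t$. By (12), this part contributes at most $C\nu$.

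3. *Points in $Y'_\lambda\setminus Y_\lambda$, with $j$ low.* Summing over these points and using (19),
$$E\sum_uv_u^2/w'_u\le C+\sum_{j\text{ low}}2^jEL_j/k\le C.$$
By (10), (18) and Cauchy–Schwarz, this part contributes at most $C\rho$.

4. *Points outside both sets, with $j$ low.* Now the denominator in (19) is $j\log2$, so
$$E\sum_uv_u^2/w^0_u\le\sum_{j\text{ low}}4^jEL'_j/k\le C.$$
By (10) with weight $w^0$, this part contributes at most $C\rho$.

This proves (15), and with it Proposition 3.1. □

### 3.3. Proof of Proposition 3.2

In this subsection, write $k$ for $k_0$ and $\tau$ for $\sqrt{k_0/M}$. Put
$$\alpha=k/d,\qquad H=UU^*-\alpha I,\qquad \eta=\ell^2\sqrt k/d,\qquad W=U^*ZU.$$
Let $u_i$ be the $i$th column of $U^*$, and let $\mu_i$ be the spectral measure of $W$ at $u_i$. Its mass is $\|u_i\|^2\le2\alpha$. We first show that each $\mu_i$ has little mass far from $0$, and then deduce the moment bound. Products of centered projections are also the starting point of [18] and [9].

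**Mass far from zero.** We have $Z^2=(\theta-2)Z+(\theta-1)I$ and $HU=(1-\alpha)U$. It follows that $U^*(ZH)^pU=f_p(W)$, where $f_0=1$, $f_1=(1-\alpha)x$ and
$$f_{p+1}=\big(x-\alpha(\theta-2)\big)f_p-\alpha(1-\alpha)(\theta-1)f_{p-1}.$$
Both constants in the recursion have modulus at most $\tau^2$. By induction, $f_{p+1}/(xf_p)\ge1/2$ when $|x|\ge4\tau$, and $|f_p|\le(6\tau)^p$ when $|x|\le4\tau$. For even $p$, therefore,
$$(12\tau)^p\,1_{|x|>24\tau}\le f_p(x)+(6\tau)^p.\tag{21}$$
With $H_a=H(ZH)^a$, direct expansion gives
$$u_i^*f_p(W)u_i=(1-\alpha)\big(H_p+2\alpha\zeta_iH_{p-1}+\alpha^2\zeta_i^2H_{p-2}\big)_{ii}.\tag{22}$$

For even $v$, expand $E(H_a)_{ii}^v$ as a sum over $av$ indices. A term vanishes unless each index is repeated, and $E|\zeta_i|^j\le\theta^{j-1}$ for $j\ge2$. There are at most $(av)^{av}$ patterns of equalities among the indices. A pattern with $b\le av/2$ distinct indices contributes at most $\eta^{(a+1)v}d^b\theta^{av-b}$. Hence
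$$\|(H_a)_{ii}\|_{L_v}\le\eta\big(av\,\eta\theta\sqrt M\big)^a=\eta\,(av\ell^2\tau)^a.$$

Take $v=2\lceil\ell^3\rceil$, and let $p$ be the least even integer with $2^p\ge q$. Then $\eta(pv\ell^2)^p=o(\alpha)$, because $k\ge\sqrt d$. Also $|\alpha\zeta_i|\le\tau$. With probability at least $1-3de^{-v}$, the quantity (22) is therefore at most $\alpha\tau^p$ for every $i$. On this event, (21) gives
$$\mu_i(|x|>24\tau)\le3\alpha/q\quad\text{for all }i.\tag{23}$$

**The moment bound.** Let $\mu_i^1$ and $\mu_i^0$ denote $\mu_i$ when row $i$ is forced to be kept or dropped. The two corresponding matrices $W$ differ by $\theta u_iu_i^*$. Since $\operatorname{tr}W^{2q}=\sum_i\zeta_iu_i^*W^{2q-1}u_i$, averaging over $\zeta_i$ and telescoping gives
$$E\operatorname{tr}W^{2q}=(\theta-1)\sum_iE\iint\sum_{a=0}^{2q-2}x^ay^{2q-2-a}\,d\mu_i^1(x)\,d\mu_i^0(y).$$
By considering whether $|x|$ and $|y|$ are within a factor of two, we bound the integrand by
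$$x^{2q-2}\big(2+2q1_{|y|>24\tau}\big)+y^{2q-2}\big(2+2q1_{|x|>24\tau}\big)+2q(48\tau)^{2q-2}.$$

Forcing one row multiplies the failure probability of (23) by at most $d$. Failures thus contribute at most $d^{Cq}e^{-v}\le\tau^{2q}$. Moreover,
$$\sum_iE\!\int x^{2q-2}d\mu_i^1=E\operatorname{tr}\big[(I+W)W^{2q-2}\big],\qquad\Big(1-\frac1\theta\Big)\sum_iE\!\int y^{2q-2}d\mu_i^0\le E\operatorname{tr}W^{2q-2}.$$
Using (23) and $\alpha\theta=\tau^2$, we obtain
$$E\operatorname{tr}W^{2q}\le10\tau^2E\operatorname{tr}\big[(2I+W)W^{2q-2}\big]+qk(C\tau)^{2q}.$$
For all real $x$, we have $10\tau^2(2+|x|)x^{2q-2}\le\frac12x^{2q}+(C\tau)^{2q}$. Since $qk\le C^q$, it follows that $E\operatorname{tr}W^{2q}\le(C\tau)^{2q}$. □

## 4. LOWER BOUNDS

Two elementary observations show that the rate in Theorem 3.1 cannot be improved and that the permutation cannot be dropped.

*The rate.* Recovering all matrices supported on $r$ fixed rows already takes $rn$ real measurements. The dependence on $\delta_r$ is also sharp.

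**Proposition 4.1.** *Let $2\le r\le m\le n$. Every linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ with $M\le d/4$ satisfies*
$$\delta_r(\mathcal A)\ge\min\Big(\tfrac12,\ \tfrac14\sqrt{(r-1)n/M}\Big).$$

*Proof.* Suppose that $\delta_r\le1/2$, and put $Q=A^TA-I$. Then $\operatorname{tr}A^TA\ge d/2$, so the $M$ largest eigenvalues of $Q$ sum to at least $d/4$. Hence $\|Q\|_F^2\ge d^2/(16M)$, and some coordinate vector $u$ has $\|Qu\|_2^2\ge d/(16M)$.

View $Qu$ as an $m\times n$ matrix, keep its $r-1$ rows of largest norm, and normalize the result to a unit vector $y$. Then $\langle y,Qu\rangle\ge\frac14\sqrt{(r-1)n/M}$. The matrices $y\pm u$ have rank at most $r$, so polarization gives $\langle y,Qu\rangle\le\delta_r$. □

*The permutation.* This is the example of [6]. Let $m=n$ and $r$ be powers of two, let $F$ be the Walsh–Hadamard matrix in its usual order, and omit $\Pi$. On the first $k$ coordinates, the rows of $F$ fall into $k$ groups of $d/k$ identical rows. If $D$ misses a group, the kernel contains a nonzero matrix supported on $r$ columns. Recovery of all rank-$r$ matrices thus has probability at most
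$$\exp\big(-k(1-M/d)^{d/k}\big).$$
For $r\le\sqrt n$, this forces $M$ to be of order at least $rn\log n$. For fixed $r/n$ and fixed $M/d<1$, the probability tends to zero.

## 5. CONCLUSIONS

After one random permutation of the entries, an SRM built on any flat transform has rank-restricted isometry constant $\mathcal O(\sqrt{r(m+n)/M})$ with high probability. Nuclear norm minimization then recovers all rank-$r$ matrices from an order-optimal number of measurements, from rank one up to proportional rank. The fast multiplication and explicit projection used in [3] are retained. We have not optimized the constants, and the exact recovery threshold is not determined here.
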